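\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}

\title{Convex combinations with one firmly nonexpansive term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $T$ be a convex combination of a firmly nonexpansive mapping and an arbitrary nonexpansive one, acting on a uniformly convex hyperbolic space or on a convex subset of any normed space. We show that the step lengths of every Picard iteration of $T$ converge to the minimal displacement of $T$. No fixed point is assumed to exist. In CAT(0) spaces, the same holds for barycenters of finitely many nonexpansive mappings of which one has property $(P_2)$, and the limit is at most the weighted mean of their minimal displacements. In particular, if each of these mappings has a fixed point of its own, the barycenter is asymptotically regular, with a rate of the optimal order $\eps^{-4}$. We also show that asymptotic regularity may fail in general hyperbolic spaces and, in CAT(0) spaces, for a convex combination of two convex combinations of projections.
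\end{abstract}

\section{Introduction and preliminaries}

Many fixed point algorithms iterate an average of simpler mappings. Such an algorithm makes sense in any metric space with a reasonable notion of convex combination, and one would like to know how much of its linear theory survives there. Following Kohlenbach \cite{Koh05}, a {\it $W$-hyperbolic space} is a metric space $(X,d)$ with a mapping $W:X\times X\times[0,1]\to X$, written $(1-t)x+ty:=W(x,y,t)$, such that for all $x,y,x',y',z\in X$ and $s,t\in[0,1]$,
\begin{align}
d(z,(1-t)x+ty)&\leq(1-t)d(z,x)+td(z,y),\tag{W1}\\
d((1-s)x+sy,(1-t)x+ty)&=|s-t|\,d(x,y),\tag{W2}\\
W(x,y,t)&=W(y,x,1-t),\tag{W3}\\
d((1-t)x+ty,(1-t)x'+ty')&\leq(1-t)d(x,x')+td(y,y').\tag{W4}
\end{align}
Convex subsets of normed spaces, always taken with their linear convex combinations, are the first examples. A $W$-hyperbolic space is {\it $UCW$-hyperbolic} \cite{Leu07,Leu10} if there is a modulus $\eta:(0,\infty)\times(0,2]\to(0,1]$, nonincreasing in its first argument, such that
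$$d(x,a)\leq r,\quad d(y,a)\leq r,\quad d(x,y)\geq\eps r\quad\Longrightarrow\quad d\left(\tfrac12x+\tfrac12y,a\right)\leq(1-\eta(r,\eps))r.$$
These spaces are uniquely geodesic (see \cite[Propositions 2.6 and 2.9]{AriLeuLop14}). They include the uniformly convex normed spaces and the {\it CAT(0) spaces}, i.e. the geodesic spaces in which
\begin{equation}\label{cat0}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y)
\end{equation}
holds along all geodesics. In a CAT(0) space, the quasilinearization of Berg and Nikolaev \cite{BerNik08},
$$\ql{xy}{uv}:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right),$$
obeys the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\ql{xy}{uv}\leq d(x,y)\,d(u,v).
\end{equation}

The following notion is due to Bruck in Banach spaces; its present form is taken from \cite{AriLeuLop14}.

\begin{definition}
A self-mapping $T$ of a $W$-hyperbolic space $X$ is {\em firmly nonexpansive} if
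$$d(Tx,Ty)\leq d((1-t)x+tTx,(1-t)y+tTy)\qquad\text{for all }x,y\in X,\ t\in[0,1].$$
A self-mapping $T$ of a CAT(0) space has {\em property $(P_2)$} if $d^2(Tx,Ty)\leq\ql{xy}{TxTy}$ for all $x,y$.
\end{definition}

Both conditions imply that $T$ is nonexpansive. In CAT(0) spaces the first implies the second \cite{AriLopNic15}, and it is satisfied by the metric projection $P_C$ onto a nonempty complete convex set $C$ \cite[Proposition 3.1]{AriLeuLop14}.

A nonexpansive $T:X\to X$ is {\it asymptotically regular} if for each $x$ the nonincreasing sequence $(d(T^nx,T^{n+1}x))$ tends to $0$. To describe its limit in general, one uses the {\it minimal displacement} and the {\it rate of escape},
$$\delta(T):=\inf_{p\in X}d(p,Tp),\qquad\rho(T):=\lim_{k\to\infty}\frac{d(x,T^kx)}k.$$
The latter limit exists by subadditivity and does not depend on $x$. For all $x,p\in X$ and $k\in\N$,
\begin{equation}\label{orbit}
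d(x,T^kx)\leq k\,d(p,Tp)+2d(x,p),
\end{equation}
and therefore
\begin{equation}\label{easy}
\rho(T)\leq\delta(T)\leq\lim_{n\to\infty}d(T^nx,T^{n+1}x).
\end{equation}
For a single firmly nonexpansive mapping, the three numbers are equal. This was proved by Reich and Shafrir \cite{ReiSha87} in Banach spaces and carried over to $W$-hyperbolic spaces in \cite[Theorem 5.1]{AriLeuLop14}. Guti\'errez and Walsh \cite{GutWal22} later derived it from a purely metric notion of firmness.

Convex combinations are well understood in two situations. In uniformly convex Banach spaces they are covered by the theory of strongly nonexpansive mappings of Bruck and Reich \cite{BruRei77}, and we claim no qualitative novelty there. In nonlinear spaces, there are general results for mappings with a common fixed point, see \cite{Ber20,BerLauLuk22}. Beyond these, the closest result that we know of is the following theorem of Sipo\c s. It was obtained by passing to a product space and applying a theorem of Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{AriLopNic15} on compositions.

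\begin{theorem}[cf. {\cite[Theorem 3.1]{Sip19}}]\label{th-sipos}
Let $T_1,T_2$ be self-mappings of a CAT(0) space, both having property $(P_2)$, and let $\lambda\in(0,1)$. If $T:=(1-\lambda)T_1+\lambda T_2$ has a fixed point, then $T$ is asymptotically regular.
\end{theorem}

The hypothesis on $T$ may fail even when $T_1$ and $T_2$ have fixed points. In Hilbert spaces this {\it inconsistent} case is settled by results of Bauschke, Mart\'in-M\'arquez, Moffat and Wang and of Bauschke and Moursi, which rely on monotone operator theory.

\begin{theorem}[cf. {\cite[Theorem 5.5]{BauMarMofWan12}, \cite{BauMou18}, \cite[Theorem 5.1]{BauMou20}}]\label{th-hilbert}
Let $T=\sum_{i=1}^m\lambda_iT_i$ be a convex combination of firmly nonexpansive self-mappings of a Hilbert space. Then $\delta(T)\leq\sum_i\lambda_i\delta(T_i)$. If all the $T_i$ are asymptotically regular, so is $T$.
\end{theorem}

In complete CAT(0) spaces, Lytchak and Petrunin \cite{LytPet22} proved that a composition of two projections is always asymptotically regular, which through the product space also covers averages of projections. They also showed that a composition of three projections need not be asymptotically regular, so the Hilbert space theory does not transfer as a whole.

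To average more than two mappings, we use barycenters. Let $z_1,\ldots,z_m$ be points of a complete CAT(0) space and let $\lambda_1,\ldots,\lambda_m$ be {\it weights}, i.e. positive numbers with sum $1$. By \cite[Propositions 4.3 and 4.4]{Stu03}, the function $\sum_i\lambda_id^2(\cdot,z_i)$ has a unique minimizer $w=:\bigoplus_i\lambda_iz_i$, and
\begin{equation}\label{var}
d^2(z,w)\leq\sum_{i=1}^m\lambda_i\left(d^2(z,z_i)-d^2(w,z_i)\right)\qquad\text{for all }z.
\end{equation}
For $m=2$, $w$ is the usual convex combination and \eqref{var} is \eqref{cat0}, so completeness is not needed. Whenever barycenters occur, it is understood that the space is complete or that $m=2$.

{\it Our aim is to show that Theorem~\ref{th-sipos} needs only one firm term and no fixed point, that for firmly nonexpansive mappings it holds in all normed and all $UCW$-hyperbolic spaces, and that Theorem~\ref{th-hilbert} holds in CAT(0) spaces.}

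Section~\ref{sec:geom} establishes the inequalities that replace the product space argument, and Section~\ref{sec:asym} draws the consequences. Theorem~\ref{main} states that, in a normed or $UCW$-hyperbolic space, if $T_1$ is firmly nonexpansive and $T_2$ is merely nonexpansive, then $T=(1-\lambda)T_1+\lambda T_2$ satisfies
$$\lim_{n\to\infty}d(T^nx,T^{n+1}x)=\delta(T)=\rho(T).$$
In normed spaces this contains both the theorem of Reich and Shafrir (take $T_2=T_1$) and the constant coefficient case of Ishikawa's theorem \cite{Ish76} (take $T_1$ to be the identity). Theorem~\ref{main-bar} gives the same identity for barycenters in CAT(0) spaces when one term has property $(P_2)$, together with the bound $\delta(T)\leq\sum_i\lambda_i\delta(T_i)$.

We also obtain convergence of the iterates. In a complete $UCW$-hyperbolic space, every bounded sequence $(x_n)$ has a unique {\it asymptotic center}, i.e. a unique minimizer of $\limsup_nd(\cdot,x_n)$ (see \cite{Leu10} or \cite[Proposition 2.12]{AriLeuLop14}). The sequence {\it $\Delta$-converges} to $c$ if $c$ is the asymptotic center of each of its subsequences. Theorem~\ref{th-delta} shows that bounded iterations $\Delta$-converge to fixed points, extending \cite[Theorem 3.4]{Sip19}.

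The two main theorems come with explicit uniform rates, of the kind sought in proof mining (Propositions~\ref{main-rate} and~\ref{bar-rate}). The rate given for Theorem~\ref{th-sipos} in \cite{Sip19}, which is inherited from \cite{KohLopNic17}, is exponential in $1/\eps$. Ours is quadratic in that situation, and it is of order $\eps^{-4}$ when only the individual mappings have fixed points.

Section~\ref{sec:lim} shows that the exponent $4$ is optimal, that Theorem~\ref{main} fails in general $W$-hyperbolic spaces, and that the bound on $\delta(T)$ fails in a uniformly convex plane. It also determines exactly which iterated convex combinations satisfy the analogue of Theorem~\ref{th-sipos}. This gives a negative answer to the question, raised in \cite{Sip19}, of whether convex combinations preserve firm nonexpansivity or property $(P_2)$ in CAT(0) spaces. We do not know whether Theorem~\ref{main} holds in every uniquely geodesic $W$-hyperbolic space.

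\section{The geometry of convex combinations}\label{sec:geom}

The two diagonals of a parallelogram cross, so two points moving along them approach each other at a definite speed. We shall need the following approximate form of this fact.

\begin{definition}\label{def-cross}
A $W$-hyperbolic space $X$ has the {\em crossing property} if for all $\lambda\in(0,1)$, $R>0$ and $\sigma\in(0,1]$ there is a $t=\chi(\lambda,R,\sigma)\in(0,1/2]$ for which the following holds. Whenever $D\in[0,R]$ and $u,v,u',v'\in X$ satisfy $d(u,v)\leq D$ and $d(u',v')\leq D$, the points $x:=(1-\lambda)u+\lambda u'$ and $y:=(1-\lambda)v+\lambda v'$ satisfy
\begin{equation}\label{cross}
d((1-t)x+tv,(1-t)y+tu)\leq(1-2t+\sigma t)D.
\end{equation}
We call $\chi$ a {\em crossing modulus} for $X$.
\end{definition}

\begin{proposition}\label{prop-cross}
The following spaces have the crossing property:
\begin{enumerate}[(i)]
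\item convex subsets of normed spaces, with $\chi(\lambda,R,\sigma)=(1-\lambda)/(2-\lambda)$;
\item $UCW$-hyperbolic spaces with modulus $\eta$, with $\chi(\lambda,R,\sigma)=(1-\lambda)\eta(R,\sigma)/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For this value of $t$ we have $(1-t)(1-\lambda)=t$ and $(1-t)\lambda=1-2t$. Hence
$$(1-t)(x-y)-t(u-v)=(1-2t)(u'-v'),$$
and this vector has norm at most $(1-2t)D$.

(ii) Note that $t\leq1/3$ and that $d(x,y)\leq D$ by (W4). Consider the midpoints
$$z:=\tfrac12x+\tfrac12v,\qquad z':=\tfrac12y+\tfrac12u,\qquad p:=\tfrac12x+\tfrac12u,\qquad q:=\tfrac12y+\tfrac12v.$$
By (W4), each of $z,z'$ is within $D/2$ of each of $p,q$.

Suppose first that $d(z,z')\leq\sigma D/2$. Since geodesics are unique, the two points in \eqref{cross} are $(1-2t)x+2tz$ and $(1-2t)y+2tz'$. By (W4), their distance is at most $(1-2t)D+\sigma tD$.

Suppose now that $d(z,z')>\sigma D/2$, which forces $D>0$. As $\eta(D/2,\sigma)\geq\eta(R,\sigma)$, the midpoint of $z$ and $z'$ is within $(1-\eta(R,\sigma))D/2$ of both $p$ and $q$. Thus
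$$d(p,q)\leq(1-\eta(R,\sigma))D.$$
Put $\mu:=\lambda/(2-\lambda)\leq\lambda$. Uniqueness of geodesics gives $x=(1-\mu)p+\mu u'$ and $y=(1-\mu)q+\mu v'$, so
$$d(x,y)\leq(1-(1-\mu)\eta(R,\sigma))D\leq(1-3t)D.$$
By (W4), the left hand side of \eqref{cross} is then at most
$$(1-t)(1-3t)D+tD=(1-3t+3t^2)D\leq(1-2t)D,$$
as required.
\end{proof}

The crossing property allows the firmness of one term to act on the second iterate of the combination.

\begin{proposition}\label{prop-two}
Let $X$ be a $W$-hyperbolic space with crossing modulus $\chi$, let $T_1:X\to X$ be firmly nonexpansive and let $T_2:X\to X$ be nonexpansive. Let $\lambda\in(0,1)$, $R>0$, $\sigma\in(0,1]$, and put $T:=(1-\lambda)T_1+\lambda T_2$ and $\tau:=(1-\lambda)\chi(\lambda,R,\sigma)$. Then $T$ is nonexpansive and, whenever $d(x,y)\leq R$,
$$d(T^2x,T^2y)\leq(1-2\tau+\sigma\tau)d(x,y)+\tau\left(d(x,Ty)+d(y,Tx)\right).$$
\end{proposition}

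\begin{proof}
Nonexpansivity follows from (W4). Put $t:=\chi(\lambda,R,\sigma)$, $D:=d(x,y)$ and
\begin{align*}
z_1&:=(1-t)Tx+tT_1Tx,&z_2&:=(1-t)Tx+tT_1y,\\
z_3&:=(1-t)Ty+tT_1x,&z_4&:=(1-t)Ty+tT_1Ty.
\end{align*}
By (W4) and the nonexpansivity of $T_1$,
$$d(z_1,z_2)\leq t\,d(Tx,y),\qquad d(z_3,z_4)\leq t\,d(x,Ty).$$
The crossing property for $u:=T_1x$, $v:=T_1y$, $u':=T_2x$, $v':=T_2y$ gives $d(z_2,z_3)\leq(1-2t+\sigma t)D$. Since $T_1$ is firmly nonexpansive,
$$d(T_1Tx,T_1Ty)\leq d(z_1,z_4)\leq(1-2t+\sigma t)D+t\left(d(x,Ty)+d(y,Tx)\right).$$
It remains to insert this into the inequality
$$d(T^2x,T^2y)\leq(1-\lambda)d(T_1Tx,T_1Ty)+\lambda D,$$
which holds by (W4) because $T_2T$ is nonexpansive.
\end{proof}

In CAT(0) spaces, one step is enough and there is no error term.

\begin{proposition}\label{prop-bar}
Let $T_1,\ldots,T_m$ be nonexpansive self-mappings of a CAT(0) space $X$, let $\lambda_1,\ldots,\lambda_m$ be weights and put $T:=\bigoplus_i\lambda_iT_i$. Let $\theta$ be the sum of those $\lambda_i$ for which $T_i$ has property $(P_2)$. Then $T$ is nonexpansive and, for all $x,y\in X$,
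$$d(Tx,Ty)\leq(1-\theta)d(x,y)+\frac\theta2\left(d(x,Ty)+d(y,Tx)\right).$$
\end{proposition}

\begin{proof}
Put $D:=d(x,y)$, $E:=d(Tx,Ty)$, $S:=\frac12(d(x,Ty)+d(y,Tx))$ and
$$c_i:=\ql{TxTy}{T_ixT_iy}.$$
Apply \eqref{var} to the barycenter $Tx$ with $z:=Ty$, and to the barycenter $Ty$ with $z:=Tx$. Adding the results, we get
$$E^2\leq\sum_i\lambda_ic_i.$$
By \eqref{cs}, $c_i\leq ED$ for every $i$, and so $E\leq D$.

Suppose that $T_i$ has property $(P_2)$, and write $u:=T_ix$, $v:=T_iy$. Since $\ql{xy}{uv}=f(x)-f(y)$ for a function $f$ depending only on $u$ and $v$, we may exchange endpoints:
$$d^2(u,v)+c_i\leq\ql{xy}{uv}+\ql{TxTy}{uv}=\ql{x\,Ty}{uv}+\ql{Tx\,y}{uv}\leq2S\,d(u,v).$$
Hence $c_i\leq S^2$ for such $i$, and therefore
$$E^2\leq(1-\theta)ED+\theta S^2.$$
If $S<E$, we bound $S^2$ by $SE$ and divide by $E$ to get $E\leq(1-\theta)D+\theta S$. If $S\geq E$, the same inequality follows from $E\leq D$.
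\end{proof}

The next lemma bounds the orbits of a barycenter using only information about its terms.

\begin{lemma}\label{growth}
Let $T=\bigoplus_i\lambda_iT_i$ be as in Proposition~\ref{prop-bar}. Let $b>0$ and $x,p_1,\ldots,p_m\in X$ be such that $d(x,p_i)\leq b$ for all $i$, and put $r:=\sum_i\lambda_id(p_i,T_ip_i)$. Then, for all $k\in\N$,
$$d(x,T^kx)\leq rk+(b+r)\sqrt{6k}.$$
\end{lemma}

\begin{proof}
Put $c:=b+r$, $q_i:=T_ip_i$ and $r_i:=d(p_i,q_i)$, so that $d(x,q_i)\leq b+r_i$.\\[1mm]

\noindent{\bf Claim:} For all $z\in X$, $\ d^2(x,Tz)\leq d^2(x,z)+2r\,d(x,z)+b^2+2c\,d(z,Tz)$.\\
{\bf Proof of claim:} Two instances of \eqref{cs} are
\begin{align*}
d^2(x,T_iz)+d^2(q_i,z)-d^2(x,z)-d^2(q_i,T_iz)&\leq2d(x,q_i)\,d(z,T_iz),\\
d^2(p_i,z)+d^2(q_i,x)-d^2(p_i,x)-d^2(q_i,z)&\leq2r_i\,d(x,z).
\end{align*}
Adding them and using $d(q_i,T_iz)\leq d(p_i,z)$, we obtain
$$d^2(x,T_iz)\leq d^2(x,z)+2r_i\,d(x,z)+b^2+2d(x,q_i)\,d(z,T_iz)-d^2(x,q_i).$$
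Now $d(z,T_iz)\leq d(z,Tz)+d(Tz,T_iz)$ and $2d(x,q_i)\,d(Tz,T_iz)-d^2(x,q_i)\leq d^2(Tz,T_iz)$. Thus
$$d^2(x,T_iz)-d^2(Tz,T_iz)\leq d^2(x,z)+2r_i\,d(x,z)+b^2+2(b+r_i)\,d(z,Tz).$$
Multiply by $\lambda_i$, sum over $i$ and apply \eqref{var}. \hfill$\blacksquare$\\[1mm]

For $z:=x$, the claim gives $d^2(x,Tx)\leq c^2+2c\,d(x,Tx)$, whence $d(x,Tx)\leq(1+\sqrt2)c\leq5c/2$. By nonexpansivity, $d(T^kx,T^{k+1}x)\leq5c/2$ for all $k$. The claim for $z:=T^kx$ now yields
$$d^2(x,T^{k+1}x)\leq(d(x,T^kx)+r)^2+6c^2.$$
The lemma follows by induction, since $(r(k+1)+c\sqrt{6k})^2+6c^2\leq(r(k+1)+c\sqrt{6(k+1)})^2$.
\end{proof}

Our last lemma turns bounds on orbits into bounds on steps. For $j=1$ and $\sigma=0$, its hypothesis is of the kind studied qualitatively in \cite{GutWal22}. The proof reads this hypothesis as a discrete heat inequality; random walk estimates play a related role for Krasnosel'ski\u\i--Mann iterations in \cite{BaiBru96,ComSotVai14}.

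\begin{lemma}\label{heat}
Let $T$ be a nonexpansive self-mapping of a metric space $X$. Let $x\in X$ and $r,B\geq0$ be such that
\begin{equation}\label{lin}
d(x,T^kx)\leq rk+B\qquad\text{for all }k\in\N.
\end{equation}
Let $j,K\geq1$ be integers, $\tau\in(0,1/2]$, $\sigma\geq0$ and $R:=rK+B$. Assume that, whenever $d(y,z)\leq R$,
$$d(T^jy,T^jz)\leq(1-2\tau+\sigma\tau)d(y,z)+\tau\left(d(y,Tz)+d(z,Ty)\right).$$
Then, for all integers $N\geq1$ and $n\geq jN$,
$$d(T^nx,T^{n+1}x)\leq r+\frac BK+\frac{(K-1)B}{2\tau N}+\frac{\sigma(K-1)R}2.$$
\end{lemma}

\begin{proof}
Put $a_k(n):=d(T^nx,T^{n+k}x)$ and $e_k(n):=\max\{a_k(n)-rk,0\}$. Both are nonincreasing in $n$. Moreover, $e_0(n)=0$, $0\leq e_k(n)\leq B$, and $a_k(n)\leq R$ for $k\leq K$.

Let $1\leq k\leq K-1$. The hypothesis for $y:=T^nx$ and $z:=T^{n+k}x$, together with $a_{k-1}(n+1)\leq a_{k-1}(n)$, gives
$$a_k(n+j)\leq(1-2\tau)a_k(n)+\tau a_{k+1}(n)+\tau a_{k-1}(n)+\sigma\tau R.$$
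Subtract $rk=(1-2\tau)rk+\tau r(k+1)+\tau r(k-1)$. As all coefficients are nonnegative, we may pass to positive parts and get
$$e_k(n+j)-e_k(n)\leq\tau\left(e_{k+1}(n)-2e_k(n)+e_{k-1}(n)+\sigma R\right).$$
Set $V(n):=\sum_{k=1}^{K-1}(K-k)e_k(n)$ and $M:=K(K-1)/2$, so that $0\leq V(n)\leq MB$. Summation by parts shows that
$$\sum_{k=1}^{K-1}(K-k)\left(e_{k+1}(n)-2e_k(n)+e_{k-1}(n)\right)=e_K(n)-Ke_1(n),$$
and hence
$$V(n+j)-V(n)\leq\tau\left(B-Ke_1(n)+\sigma RM\right).$$
Summing over $n=0,j,\ldots,(N-1)j$ and using the monotonicity of $e_1$, we find
$$-MB\leq\tau N\left(B-Ke_1(jN)+\sigma RM\right).$$
Solve this for $e_1(jN)$, and note that $a_1(n)\leq r+e_1(jN)$ for $n\geq jN$.
\end{proof}

\section{Asymptotic results}\label{sec:asym}

Each of the two main theorems is followed by its quantitative form; $\Delta$-convergence comes last.

\begin{theorem}\label{main}
Let $X$ be a convex subset of a normed space, a $UCW$-hyperbolic space or, more generally, a $W$-hyperbolic space with the crossing property. Let $T_1:X\to X$ be firmly nonexpansive, let $T_2:X\to X$ be nonexpansive, let $\lambda\in(0,1)$ and put $T:=(1-\lambda)T_1+\lambda T_2$. Then, for all $x\in X$,
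$$\lim_{n\to\infty}d(T^nx,T^{n+1}x)=\delta(T)=\rho(T).$$
Thus $T$ is asymptotically regular if and only if $\delta(T)=0$, and this is the case whenever $T$ has a bounded orbit.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop-cross}, $X$ has the crossing property in all cases. Let $r>\rho(T)$. Then $d(x,T^kx)\leq rk$ for all large $k$, so \eqref{lin} holds for some $B>0$. Fix $K\geq1$ and $\sigma\in(0,1]$. By Proposition~\ref{prop-two}, Lemma~\ref{heat} applies with $j=2$ and some $\tau\in(0,1/2]$. Letting $N\to\infty$ in its conclusion, we get
$$\lim_{n\to\infty}d(T^nx,T^{n+1}x)\leq r+\frac BK+\frac{\sigma(K-1)(rK+B)}2.$$
Let first $\sigma\to0$, then $K\to\infty$ and finally $r\to\rho(T)$. The limit is seen to be at most $\rho(T)$, and \eqref{easy} gives the equalities. If an orbit is bounded, then $\rho(T)=0$.
\end{proof}

In a normed space, $T_2$ may absorb any number of further terms. The theorem therefore covers all finite convex combinations of nonexpansive mappings in which a firmly nonexpansive one has positive weight.

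\begin{proposition}\label{main-rate}
In the setting of Theorem~\ref{main}, let $\chi$ be a crossing modulus for $X$. For $b,\eps>0$ and $r\geq0$, put
$$K:=\left\lceil\frac{6b}\eps\right\rceil,\quad R:=rK+2b,\quad\sigma:=\min\left\{1,\frac\eps{2KR}\right\},\quad\Phi_{b,r}(\eps):=2\left\lceil\frac{18b^2}{(1-\lambda)\chi(\lambda,R,\sigma)\eps^2}\right\rceil.$$
If $x,p\in X$ satisfy $d(x,p)\leq b$ and $d(p,Tp)\leq r$, then
$$\forall\eps>0\ \forall n\geq\Phi_{b,r}(\eps)\quad d(T^nx,T^{n+1}x)\leq r+\eps.$$
\end{proposition}

\begin{proof}
By \eqref{orbit}, condition \eqref{lin} holds with $B:=2b$. By Proposition~\ref{prop-two}, we may apply Lemma~\ref{heat} with $j:=2$, $\tau:=(1-\lambda)\chi(\lambda,R,\sigma)$ and $N:=\Phi_{b,r}(\eps)/2$. As $K-1\leq6b/\eps\leq K$, its three error terms are at most $\eps/3$, $\eps/3$ and $\eps/4$.
\end{proof}

By Proposition~\ref{prop-cross}, this rate is quadratic in $1/\eps$ in every normed space. It is polynomial in $UCW$-hyperbolic spaces whose modulus is of power type. We now turn to barycenters.

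\begin{theorem}\label{main-bar}
Let $T_1,\ldots,T_m$ be nonexpansive self-mappings of a CAT(0) space $X$ (complete, unless $m=2$), at least one of which has property $(P_2)$. Let $\lambda_1,\ldots,\lambda_m$ be weights and put $T:=\bigoplus_i\lambda_iT_i$. Then, for all $x\in X$,
$$\lim_{n\to\infty}d(T^nx,T^{n+1}x)=\rho(T)=\delta(T)\leq\sum_{i=1}^m\lambda_i\delta(T_i).$$
In particular, $T$ is asymptotically regular if it has a bounded orbit, and also if each $T_i$ has a fixed point or is asymptotically regular.
\end{theorem}

\begin{proof}
Let $\theta>0$ be as in Proposition~\ref{prop-bar}, and suppose that $r,B\geq0$ satisfy \eqref{lin}. For $n\geq1$, that proposition allows us to apply Lemma~\ref{heat} with $j:=1$, $\tau:=\theta/2$, $\sigma:=0$, $N:=n$ and $K:=\lceil\sqrt{\theta n}\rceil$. We obtain
\begin{equation}\label{step}
d(T^nx,T^{n+1}x)\leq r+\frac{2B}{\sqrt{\theta n}}.
\end{equation}
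Every $r>\rho(T)$ satisfies \eqref{lin} for some $B$, so the steps have limit at most $\rho(T)$, and the equalities follow from \eqref{easy}. By Lemma~\ref{growth}, $\rho(T)\leq\sum_i\lambda_id(p_i,T_ip_i)$ for all $p_1,\ldots,p_m\in X$. Taking infima gives the inequality. For the last assertion, note that $\rho(T)=0$ in the first case and that all $\delta(T_i)$ vanish in the second.
\end{proof}

The inequality is an equality for translations of $\R$ in a common direction.

\begin{proposition}\label{bar-rate}
In the setting of Theorem~\ref{main-bar}, let $\theta$ be the total weight of the mappings with property $(P_2)$. Let $x\in X$ and $n\geq1$.
\begin{enumerate}[(i)]
\item For every $p\in X$,
$$d(T^nx,T^{n+1}x)\leq d(p,Tp)+\frac{4d(x,p)}{\sqrt{\theta n}}.$$
\item If $b>0$, $d(x,p_i)\leq b$ for all $i$, and $r:=\sum_i\lambda_id(p_i,T_ip_i)$, then
$$d(T^nx,T^{n+1}x)\leq r+\frac{2\sqrt3\,(b+r)}{(\theta n)^{1/4}}.$$
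\end{enumerate}
In particular, if each $T_i$ has a fixed point within distance $b$ of $x$, then
$$\forall\eps>0\ \forall n\geq\frac{144\,b^4}{\theta\eps^4}\quad d(T^nx,T^{n+1}x)\leq\eps.$$
\end{proposition}

\begin{proof}
Part (i) follows from \eqref{orbit} and \eqref{step}. For (ii), put $c:=b+r$. For any $s>0$, Lemma~\ref{growth} and the inequality of arithmetic and geometric means give
$$d(x,T^kx)\leq rk+c\sqrt{6k}\leq(r+s)k+\frac{3c^2}{2s}\qquad\text{for all }k.$$
By \eqref{step}, $d(T^nx,T^{n+1}x)\leq r+s+3c^2/(s\sqrt{\theta n})$. Choose $s:=\sqrt3\,c\,(\theta n)^{-1/4}$. The last assertion is the case $r=0$.
\end{proof}

Once asymptotic regularity is known, $\Delta$-convergence follows by a standard argument (compare \cite[Section 6]{AriLeuLop14}).

\begin{theorem}\label{th-delta}
Let $T$ be as in Theorem~\ref{main}, with $X$ a complete $UCW$-hyperbolic space, or as in Theorem~\ref{main-bar}, with $X$ complete. If $T$ has a bounded orbit, then for every $x\in X$ the sequence $(T^nx)$ $\Delta$-converges to a fixed point of $T$.
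\end{theorem}

\begin{proof}
Put $x_n:=T^nx$. This sequence is bounded because $T$ is nonexpansive, and $d(x_n,x_{n+1})\to0$ by the theorems above. Let $c$ be the asymptotic center of a subsequence $(x_{n_k})$. Since
$$d(Tc,x_{n_k})\leq d(c,x_{n_k})+d(x_{n_k+1},x_{n_k}),$$
the uniqueness of asymptotic centers gives $Tc=c$. In particular, the asymptotic center $c'$ of the whole sequence is a fixed point. Hence $(d(c,x_n))$ and $(d(c',x_n))$ are nonincreasing, and
$$\lim_nd(c,x_n)=\lim_kd(c,x_{n_k})\leq\lim_kd(c',x_{n_k})=\lim_nd(c',x_n).$$
By uniqueness again, $c=c'$.
\end{proof}

\section{Limits of the results}\label{sec:lim}

Unlike the theorem for a single firmly nonexpansive mapping, Theorem~\ref{main} does not follow from (W1)--(W4) alone. The example uses a nonlinear convexity structure on a convex subset of a normed space; for earlier structures of this kind, see \cite{BasMie19}.

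\begin{proposition}
There are a complete $W$-hyperbolic space and firmly nonexpansive self-mappings $T_1,T_2$ of it such that $\frac12T_1+\frac12T_2$ has fixed points but is not asymptotically regular.
\end{proposition}

\begin{proof}
Let $X:=[-1,1]\times\R$ with the maximum metric. For $s\in[-1,1]$ and $v\geq0$, put
$$g(s,v):=\max\{\min\{s,3-v\},\min\{-s,v-3\}\}\in[-1,1].$$
This function is $1$-Lipschitz for the maximum metric, $g(s,v)=s$ for $v\leq2$, and $g(s,4)=-s$. For $x=(x_1,x_2)$ and $y=(y_1,y_2)$, define
$$W(x,y,t):=\Big(g\big((1-t)x_1+ty_1,\ \min\{t,1-t\}|x_2-y_2|\big),\ (1-t)x_2+ty_2\Big).$$
Consider the two arguments of $g$ and the second coordinate. Each of these three numbers changes by at most $(1-t)d(x,x')+td(y,y')$ when $x,y$ are replaced by $x',y'$. This proves (W4), and also (W1), as $W(z,z,t)=z$. Each changes by at most $|t-t'|d(x,y)$ when $t$ is replaced by $t'$. Since $W(x,y,0)=x$ and $W(x,y,1)=y$, the triangle inequality then gives (W2). Axiom (W3) is clear.

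Let $T_1x:=(x_1,x_2-4)$ and $T_2x:=(x_1,x_2+4)$. Then $W(x,T_ix,t)=(x_1,x_2\mp4t)$, so both mappings are firmly nonexpansive. However, $W(T_1x,T_2x,1/2)=(-x_1,x_2)$.
\end{proof}

The inequality of Theorem~\ref{main-bar} does not extend to all the spaces of Theorem~\ref{main}.

\begin{proposition}
There are a uniformly convex normed plane and firmly nonexpansive self-mappings $T_1,T_2$ of it, both having fixed points, such that $\delta(\frac12T_1+\frac12T_2)>0$.
\end{proposition}

\begin{proof}
The norm $\|(s,h)\|:=\sqrt{s^2+h^2}+|h|$ on $\R^2$ is strictly convex, hence uniformly convex. Put $T_1(s,h):=(s+h,0)$ and $T_2(s,h):=(s+1-h,1)$. These are affine retractions onto lines, and they are nonexpansive because $|s\pm h|\leq\|(s,h)\|$. As $T_i((1-t)x+tT_ix)=T_ix$, they are firmly nonexpansive. Their average sends $(s,h)$ to $(s+\frac12,\frac12)$, and so moves each point by at least $\frac12$.
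\end{proof}

The order $b^4/\eps^4$ in Proposition~\ref{bar-rate} is optimal, already for two mappings on a Hilbert space.

\begin{proposition}
For every $b>0$ there are $x\in\ell^2$ and firmly nonexpansive $T_1,T_2:\ell^2\to\ell^2$, each with a fixed point at distance $b$ from $x$, such that $T:=\frac12T_1+\frac12T_2$ satisfies
$$\|T^{n+1}x-T^nx\|\geq\frac b{\sqrt8\,n^{1/4}}\qquad\text{for all }n\geq1.$$
\end{proposition}

\begin{proof}
Let $e_0,e_1,\ldots$ be the standard basis and $I$ the identity. The mappings
$$N_1\xi:=(0,\xi_0,\xi_1,\xi_2,\ldots),\qquad N_2\xi:=(2b,2b-\xi_0,\xi_1,\xi_2,\ldots)$$
preserve distances and fix $0$ and $2be_0$, respectively. Hence $T_i:=\frac12(I+N_i)$ is firmly nonexpansive \cite[Proposition 4.4]{BauCom17}, with the same fixed point. Put $x:=be_0$. For $\zeta\perp e_0$,
$$T(x+\zeta)=x+\tfrac b2e_1+\tfrac12(I+N_1)\zeta.$$
It follows that $T^{n+1}x-T^nx=\frac b2\,2^{-n}(I+N_1)^ne_1$. The squared norm of this vector is
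$$\frac{b^2}4\,4^{-n}\sum_{k=0}^n\binom nk^2=\frac{b^2}4\,4^{-n}\binom{2n}n\geq\frac{b^2}{8\sqrt n},$$
by the standard estimate $\binom{2n}n\geq4^n/(2\sqrt n)$.
\end{proof}

Finally, barycenters cannot in general be replaced by iterated convex combinations. The segments in a product of two tripods used below are those of Lytchak and Petrunin \cite{LytPet22}. We add a Euclidean factor and two gluings, which turn projections into convex combinations.

\begin{theorem}\label{four}
For all $\lambda,\alpha,\beta\in(0,1)$ there are a complete CAT(0) space and geodesic segments $C_1,\ldots,C_4$ in it such that
$$T:=(1-\lambda)\big((1-\alpha)P_{C_1}+\alpha P_{C_2}\big)+\lambda\big((1-\beta)P_{C_3}+\beta P_{C_4}\big)$$
has a fixed point but is not asymptotically regular.
\end{theorem}

\begin{proof}
We use Reshetnyak's gluing theorem \cite[Theorem II.11.1]{BriHae99}. If two complete CAT(0) spaces $Z_1,Z_2$ are glued along a common nonempty closed convex subset $A$, the result is a complete CAT(0) space containing both isometrically, and $d(z_1,z_2)=\inf_{a\in A}(d(z_1,a)+d(a,z_2))$ for $z_i\in Z_i$. Consequently, for $\mu\in(0,1)$,
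\begin{equation}\label{glue}
P_Az_1=P_Az_2=a\quad\text{and}\quad\frac{d(z_1,a)}{d(z_2,a)}=\frac\mu{1-\mu}\quad\Longrightarrow\quad(1-\mu)z_1+\mu z_2=a.
\end{equation}
Call two numbers $L_1,L_2\geq3$ {\it adapted to $\mu$} if $\sqrt{8+L_1^2}\big/\sqrt{8+L_2^2}=\mu/(1-\mu)$. Such numbers exist for every $\mu$.

Let $G$ be the tree formed by three rays $\ell_0,\ell_1,\ell_2:[0,\infty)\to G$ with a common origin. Then $Y:=G\times G\times\R$, with the Euclidean product metric, is a complete CAT(0) space. For $h\in\R$, consider the geodesic segments
$$\gamma_i^h(s):=(\ell_i(1+s),\ell_i(1-s),h),\qquad s\in[-1,1].$$
For $i\neq j$,
\begin{equation}\label{flip}
d^2(\gamma_i^h(s),\gamma_j^{h'}(s'))=8+2(s+s')^2+(h-h')^2,
\end{equation}
so the projection of $\gamma_i^h(s)$ onto the segment $\gamma_j^{h'}$ is $\gamma_j^{h'}(-s)$.

Identify $\ell_0\cup\ell_1$ with $\R$, with $\ell_1$ as the positive half. For $H\geq3$, the rectangle
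$$F_H:=\{(1+s'-2t,\ 1-s'-2t,\ (1-t)H)\mid s'\in[-1,1],\ t\in[0,1]\}\subseteq\R^3\subseteq Y$$
is closed and convex. It has the segments $\gamma_1^H$ and $\gamma_0^0$ as opposite sides.\\[1mm]

\noindent{\bf Claim:} For $L\geq3$, the projection of $\gamma_2^{H+L}(-s)$ onto $F_H$ is $\gamma_1^H(s)$, at distance $\sqrt{8+L^2}$.\\
{\bf Proof of claim:} The distance between these two points is given by \eqref{flip}. The squared distance from $\gamma_2^{H+L}(-s)$ to the point of $F_H$ with parameters $s',t$ is $u^2+v^2+(L+tH)^2$, where
$$u:=1-s+|1+s'-2t|,\qquad v:=1+s+|1-s'-2t|.$$
As $u+v\geq4(1-t)$, this is at least
$$8(1-t)^2+(L+tH)^2\geq8+L^2+(2LH-16)t\geq8+L^2,$$
so no point of $F_H$ is closer. \hfill$\blacksquare$\\[1mm]

Choose $L_1,L_2$ adapted to $\alpha$, and let $Z(H,\alpha)$ consist of two copies of $Y$ glued along $F_H$. For $i=1,2$, let $C_i$ be the segment $\gamma_2^{H+L_i}$ in the $i$-th copy. By \eqref{flip}, $P_{C_i}\gamma_0^0(s)=\gamma_2^{H+L_i}(-s)$. The claim and \eqref{glue} then give
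\begin{equation}\label{half}
(1-\alpha)P_{C_1}\gamma_0^0(s)+\alpha P_{C_2}\gamma_0^0(s)=\gamma_1^H(s).
\end{equation}

Now choose $H_1,H_2$ adapted to $\lambda$, and glue $Z(H_1,\alpha)$ to $Z(H_2,\beta)$ by identifying their points $\gamma_0^0(s)$, $s\in[-1,1]$. Let $C_1,C_2$ be the distinguished segments of the first space and $C_3,C_4$ those of the second. By \eqref{half}, the two inner combinations in $T$ send $\gamma_0^0(s)$ to $\gamma_1^{H_1}(s)\in Z(H_1,\alpha)$ and $\gamma_1^{H_2}(s)\in Z(H_2,\beta)$. By \eqref{flip}, both points project onto $\gamma_0^0$ at $\gamma_0^0(-s)$, at distances $\sqrt{8+H_1^2}$ and $\sqrt{8+H_2^2}$. Hence \eqref{glue} gives
$$T\gamma_0^0(s)=\gamma_0^0(-s).$$
Thus $\gamma_0^0(0)$ is fixed, while $\gamma_0^0(1)$ has period two.
\end{proof}

\begin{corollary}
In the class of CAT(0) spaces, the following hold.
\begin{enumerate}[(i)]
\item A convex combination of two metric projections need not have property $(P_2)$, and so need not be firmly nonexpansive.
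\item Fix an expression built by binary convex combinations, with coefficients in $(0,1)$, from $m\geq2$ variables, each occurring once. The following are equivalent:
\begin{enumerate}[(a)]
\item whenever firmly nonexpansive mappings are substituted for the variables and the resulting mapping has a fixed point, it is asymptotically regular;
\item one of the two terms of the outermost combination is a variable.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) If $(1-\alpha)P_{C_1}+\alpha P_{C_2}$ in Theorem~\ref{four} had property $(P_2)$, then $T$ would be asymptotically regular by Theorem~\ref{main-bar}.

(ii) If (b) holds, then one term is firmly nonexpansive and the other is nonexpansive, so Theorem~\ref{main} gives (a). If (b) fails, each of the two terms is itself a combination of two subexpressions. Substitute $P_{C_i}$ for all the variables of the $i$-th of these four subexpressions. The result is a mapping as in Theorem~\ref{four}, so (a) fails.
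\end{proof}

\end{document}
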